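# On the Sharp Heterogeneity Threshold for Stochastic Policy Gradient Methods in Domain Randomized LQR Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization trains one feedback gain against a distribution of plants. For the linear-quadratic regulator, Nguyen-Le and Matni showed that stochastic gradient descent (SGD) finds an $\varepsilon$-suboptimal gain under three conditions: the set of plants has diameter of order $J^{-6}$, where $J$ is the LQR cost; the initial gain is nearly stationary; and each minibatch holds order $\varepsilon^{-2}$ plants. We show that a diameter of order $J^{-1}$ suffices and that this order is optimal. The randomized cost is gradient dominated at every gain whose cost times the diameter is at most $1/60$, whereas spurious local minima can occur when this product is at most $520$. From any gain for which the product is at most $1/120$, SGD with one sampled plant per step remains stabilizing and converges to the global optimum with high probability. It reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ samples, which is also optimal.

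## I. Introduction

Domain randomization (DR) prepares a controller for model mismatch by training it on randomly drawn simulators [2]. The domain randomized linear-quadratic regulator (DR-LQR) is a basic setting in which to ask when this training reaches an optimal controller. Its objective is an average of nonconvex costs, and the gradient dominance of each cost need not survive averaging.

Fujinami et al. [3] recovered gradient dominance for a sample average of sufficiently close plants. Nguyen-Le and Matni [1] treated the population objective and analyzed minibatch SGD. They pose two problems: to weaken the heterogeneity condition, and to make SGD converge to the optimum itself. Whether such a condition is fundamental is asked in [3] and again in [4]. We answer these questions for static gains, up to absolute constants in the heterogeneity threshold.

### A. Related Work: LQR Policy Gradient Methods

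Fazel et al. [5] proved gradient dominance for a single plant, and we use their cost-difference identity. Mohammadi et al. [6] obtain descent directions from a convex reparameterization by the state covariance. Our descent direction is in the same spirit, but is built from the cross-covariance of two closed loops. Gradient dominance inequalities that saturate far from the optimum appear in Cui et al. [7] for one continuous-time plant. Model perturbations have been bounded through the cost-to-go matrix in [8] and in the frequency domain in [9].

High-probability guarantees for stochastic policy gradient on a single plant are given in [10], [11]. Our SGD analysis localizes the moment generating function recursion of Harvey et al. [12] and Madden et al. [13]. That technique is not new. The main new ingredient here is the analysis of the landscape.

### B. Related Work: Domain Randomization

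Federated and multitask analyses [14], [15] give guarantees with an error term that depends on the heterogeneity. Exact convergence is proved in [3] for diameters of order $J^{-11/2}$, and is extended to controllers with memory in [4]. The recent paper [16] proves gradient dominance for federated LQR under a different bound, built from a nominal plant. We make no quantitative comparison with that bound. The linear rate for policy iteration in [17] takes gradient dominance as an assumption.

Shakeri et al. [18] give a gradient dominance criterion that involves the unknown minimizer. They also find numerically a spurious minimum for two plants with opposite input matrices. Our counterexample likewise uses an uncertain input sign, but it is proved analytically and has arbitrarily small diameter.

### C. Main Contributions

Let $r$ be the diameter of the set of plants and $J_{DR}$ the randomized cost.

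- **Sharp heterogeneity threshold.** The cost is gradient dominated on the whole sublevel set $\{J_{DR}\le 1/(60r)\}$ (Theorem 1). This fails in general on $\{J_{DR}\le 520/r\}$ (Theorem 3). The exponent $6$ in [1] can therefore be lowered to $1$, and no further.
- **Convergence of SGD to the optimum.** SGD converges for every batch size, including one, and needs no small initial gradient (Theorem 2). The LQR gain of a single plant serves as an initial point.
- **Optimal sample complexity.** The number of sampled plants falls from $\tilde O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$. A lower bound matches the dependence on $\varepsilon$, $r$ and the failure probability (Theorem 4).

## II. Problem Description

We work in the setting of [1]. The plant is $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^{n_x}$, $u_t=-Kx_t\in\mathbb R^{n_u}$ and $w_t\sim\mathcal N(0,\Sigma_w)$. We assume
$$\Sigma_w\succeq I,\qquad \mathcal Q=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\succeq I,$$
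where $\mathcal Q$ is the stage cost weight. Put $\theta=[A,B]$ and $Z=\begin{bmatrix}I\\-K\end{bmatrix}$, so that $\theta Z$ is the closed-loop matrix. When it is Schur stable, define
$$P=(\theta Z)^\top P\,\theta Z+Z^\top\mathcal QZ,\qquad \Sigma=\theta Z\,\Sigma\,(\theta Z)^\top+\Sigma_w,$$
$$G=R+B^\top PB,\qquad E=GK-B^\top PA-S^\top .$$
The average cost is $J(K,\theta)=\operatorname{tr}(P\Sigma_w)$, and it is $+\infty$ for unstable loops. We have $G\succeq I$, $\Sigma\succeq I$ and $J\ge 1+\|K\|_F^2$.

Primes mark quantities at a second stabilizing gain $K'=K+D$. The difference $P'-P$ solves the Lyapunov equation of $\theta Z'$ with forcing term $D^\top E+E^\top D+D^\top GD$. This gives the identities of [5]:
$$J(K',\theta)-J(K,\theta)=\operatorname{tr}\big(\Sigma'(2D^\top E+D^\top GD)\big),\qquad \nabla J(K,\theta)=2E\Sigma. \tag{1}$$

The parameter $\theta$ has an arbitrary distribution $p_\Theta$ on a compact set $\Theta$. Neither convexity nor a density is required. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and
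$$r=\max_{\theta,\theta_0\in\Theta}\|\theta-\theta_0\|>0.$$
Let $\mathcal K_\Theta$ be the open set of gains that stabilize every plant in $\Theta$. The problem is
$$J^\star=\inf_{K\in\mathcal K_\Theta}J_{DR}(K),\qquad J_{DR}(K)=\mathbb E[J(K,\theta)]. \tag{DR-LQR}$$
The objective is smooth on $\mathcal K_\Theta$. Set $S_c=\{K\in\mathcal K_\Theta:J_{DR}(K)\le c\}$ and $f(K)=J_{DR}(K)-J^\star$.

> **Algorithm 1** (minibatch SGD of [1], with variable step sizes).
> **Input:** initial gain $K_0$, batch size $M$, steps $\eta_1,\eta_2,\dots$
> For $t=1,2,\dots$, draw fresh independent $\theta_1,\dots,\theta_M\sim p_\Theta$ and set
> $$g(K_{t-1})=\frac1M\sum_{i=1}^M\nabla J(K_{t-1},\theta_i),\qquad K_t=K_{t-1}-\eta_t\,g(K_{t-1}).$$

Let $J_{\rm LQR}(\theta)=\min_KJ(K,\theta)$ and $\bar\theta=\max_\Theta\|\theta\|$. The main theorem of [1] assumes
$$r\le\inf_{\theta\in\Theta}\frac1{50000\max(\bar\theta,1)J_{\rm LQR}(\theta)^6} \tag{2}$$
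and that $K_0$ lies in
$$\mathcal S=\Big\{K:\ J_{DR}(K)\le8J^\star,\ \ \|\nabla J_{DR}(K)\|_F\le\frac{1}{2^8\max(1,\max_\Theta\|B\|)J_{DR}(K)^3}\Big\}.$$

Section III studies the landscape and exact gradient descent. Section IV treats SGD, and Section V gives the lower bounds. Supporting computations are in the appendix.

## III. Convergence Analysis of Gradient Descent for DR-LQR

We work on the unit circle, where $\int$ denotes the average over $|z|=1$. For matrix functions put
$$\langle F_1,F_2\rangle=\int\operatorname{tr}(F_1^*F_2),\qquad \|F\|_2^2=\langle F,F\rangle,\qquad \|F\|_\infty=\max_{|z|=1}\|F(z)\|.$$
All our functions are rational with real coefficients, so these inner products are real. With $W=\Sigma_w^{1/2}$ and $\iota=\begin{bmatrix}0\\I\end{bmatrix}$, define
$$\Phi=(zI-\theta Z)^{-1},\quad X=\Phi W,\quad \Psi=Z\Phi B+\iota,\quad T=\mathcal Q^{1/2}Z\Phi,\quad U=\mathcal Q^{1/2}\Psi,$$
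and let $e=e(K,\theta)=\|G^{-1/2}E\|$.

Parseval's identity gives $\Sigma=\int XX^*$ and $J=\|TW\|_2^2$. Since $W\succeq I$ and $\mathcal Q\succeq I$, each of $\Phi,X,Z\Phi,ZX,T$ is bounded by $TW$ in both norms. Likewise $|\Phi By|\le|\Psi y|\le|Uy|$ for every vector $y$.

We use one classical identity. Suppose $\mathsf A$ is Schur stable, $\mathsf Y=\mathsf A\mathsf Y\mathsf A^\top+\mathsf B\mathsf B^\top$ and $\mathsf R=(zI-\mathsf A)^{-1}$. Substituting $\mathsf A=zI-\mathsf R^{-1}$ gives
$$\mathsf R\mathsf B\mathsf B^\top\mathsf R^*=z\mathsf R\mathsf Y+\bar z\,\mathsf Y\mathsf R^*-\mathsf Y. \tag{3}$$

**Lemma 1 (Closed-loop bounds).** If $K$ stabilizes $\theta$, then

(a) $\|TW\|_\infty\le2J$;

(b) $\|\Sigma^{-1}X\|_\infty\le2$;

(c) $\|UG^{-1/2}\|_\infty\le1+2e$;

(d) $G=\int U^*U$ and $E=-\int zU^*T$.

The proof is in Appendix A.

A subscript $0$ on a closed-loop quantity refers to a second plant $\theta_0$, and $\Delta=\theta-\theta_0$. The resolvent identity and the relation $z\Phi B=\theta\Psi$ give
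$$\Phi-\Phi_0=\Phi_0\Delta Z\Phi=\Phi\Delta Z\Phi_0,\qquad \Psi-\Psi_0=Z\Phi_0\Delta\Psi=Z\Phi\Delta\Psi_0. \tag{4}$$
For a change of gain they give
$$\Phi'-\Phi=-\Phi BD\Phi'=-\Phi'BD\Phi,\qquad Z'X'-ZX=-\Psi DX'. \tag{5}$$

Throughout this section, fix $c$ with $S_c\ne\emptyset$ and $rc\le1/60$. Set
$$\Lambda=1.2c,\qquad \kappa=r\Lambda\le\tfrac1{50},\qquad \mathcal B=\{K:J(K,\theta)\le\Lambda\text{ for all }\theta\in\Theta\}.$$
By Lemma 1(a), for $K\in\mathcal B$ and $\theta\in\Theta$,
$$\|F\|_2\le\sqrt\Lambda,\quad \|F\|_\infty\le2\Lambda\qquad\text{for }F\in\{\Phi,X,Z\Phi,ZX,T,TW\}. \tag{6}$$

### A. Coercivity

**Lemma 2 (Uniform cost bound).** If $\theta_0\in\Theta$ and $J(K,\theta_0)\le c_0<1/(2r)$, then $J(K,\theta)\le c_0/(1-2rc_0)^2$ for all $\theta\in\Theta$. In particular, $J(K,\theta)\le1.075c$ on $S_c\times\Theta$. The sets $S_c\subset\mathcal B\subset\mathcal K_\Theta$ satisfy that $S_c$ and $\mathcal B$ are compact, and $J_{DR}$ has a global minimizer $K^\star\in S_c$.

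*Proof.* Lemma 1(a) gives $\|\Delta Z\Phi_0\|_\infty\le2rc_0<1$. Hence
$$zI-(\theta_0+s\Delta)Z=(I-s\Delta Z\Phi_0)\Phi_0^{-1}$$
is invertible for $|z|=1$ and $s\in[0,1]$. No eigenvalue crosses the circle, so $K$ stabilizes $\theta$.

By (4), $TW=T_0W+T_0\Delta ZX$. Thus $\sqrt J\le\sqrt{c_0}+2rc_0\sqrt J$, which is the first claim. Every $K\in S_c$ has cost at most $c$ on some plant, and $(30/29)^2<1.075$.

On $\mathcal B$ the gains are bounded, and (6) bounds all closed-loop spectral radii by $1-1/(2\Lambda)$. Compactness and the existence of $K^\star$ follow by continuity. ∎

### B. Local Smoothness

Define
$$\beta=\|\mathcal Q\|^{1/2}+2\Lambda\max_\Theta\|B\|,\qquad L=10\beta^2\Lambda,\qquad \sigma=12\beta\Lambda^2r. \tag{7}$$

**Lemma 3 (Smoothness and feasible steps).** For $K\in\mathcal B$ and $\theta\in\Theta$,
$$\|\nabla J(K,\theta)\|_F\le2\beta\Lambda,\qquad \|\nabla J(K,\theta)-\nabla J_{DR}(K)\|_F\le\sigma.$$
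If $K\in S_c$ and $\|V\|_F\le1/(20\beta)$, then $K+V\in\mathcal B$ and
$$J_{DR}(K+V)\le J_{DR}(K)+\langle\nabla J_{DR}(K),V\rangle+\tfrac L2\|V\|_F^2. \tag{8}$$

The proof is in Appendix B. Note that every exact or minibatch gradient step from $S_c$ with $\eta\le1/(4L)$ has length at most $1/(20\beta)$.

### C. Gradient Dominance

The argument has three parts. First, a small averaged gradient forces a small residual $e$ on every plant. Second, we replace the direction $K'-K$ by a regression coefficient whose error is uniformly small in frequency. Third, this one direction gives a convexity-type inequality for all plants at once.

The following perturbation bounds are relative, so they depend on $r$ and $\Lambda$ only through $\kappa$.

**Lemma 4 (Relative perturbation).** For $K\in\mathcal B$ and $\theta,\theta_0\in\Theta$,
$$\|G_0^{1/2}G^{-1/2}\|\le1+2\kappa,\qquad \|\Sigma_0^{-1}\Sigma-I\|\le4\kappa,\qquad \|G_0^{-1/2}(E-E_0)\|\le2\kappa(1+2e_0).$$

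*Proof.* By (4), $U_0=U-T_0\Delta\Psi$. Hence $|U_0y|\le(1+2\kappa)|Uy|$ pointwise. Squaring and integrating gives the first bound, by Lemma 1(d).

Next, $X-X_0=\Phi_0\Delta ZX$, so
$$\Sigma_0^{-1}(\Sigma-\Sigma_0)=\int(\Sigma_0^{-1}\Phi_0)\Delta(ZX)X^*+\int(\Sigma_0^{-1}X_0)(ZX)^*\Delta^\top\Phi_0^*.$$
Lemma 1(b), Cauchy–Schwarz and (6) bound each integral by $2r\Lambda$.

Finally, Lemma 1(d) and (4) give
$$E-E_0=-\int z\big(\Psi_0^*\Delta^\top T^*T+U_0^*T_0\Delta Z\Phi\big).$$
After multiplication by $G_0^{-1/2}$, each term has norm at most $(1+2e_0)r\Lambda$, by Lemma 1(c) and (6). ∎

**Lemma 5 (Small residuals).** If $K\in\mathcal B$ and $\|\nabla J_{DR}(K)\|_F\le1/10$, then $e(K,\theta)\le1/8$ for every $\theta\in\Theta$.

*Proof.* Fix any $\theta_0\in\Theta$. By (1),
$$E_0=\tfrac12\nabla J_{DR}(K)\Sigma_0^{-1}-\mathbb E\big[(E-E_0)\Sigma\Sigma_0^{-1}+E_0(\Sigma\Sigma_0^{-1}-I)\big].$$
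Multiply by $G_0^{-1/2}$ and apply Lemma 4:
$$e_0\le\tfrac1{20}+2\kappa(1+4\kappa)(1+2e_0)+4\kappa e_0\le0.0932+0.1664\,e_0.$$
Thus $e_0<1/8$. ∎

For the next lemma, drive two closed loops on the same plant with the same noise. The matrix $V$ is the least-squares coefficient of $Dx_t'$ on $x_t$.

**Lemma 6 (Regression residual).** Let $K$ and $K'=K+D$ stabilize a plant. Define
$$V=D\Big(\int X'X^*\Big)\Sigma^{-1},\qquad F=G^{1/2}(DX'-VX),$$
$$a=\|G^{1/2}DX'\|_2,\qquad b=\|G'^{1/2}DX\|_2.$$
Then $\int FX^*=0$, both $\|V\|_F$ and $\|D\|_F$ are at most $a$, and
$$\|F\|_\infty\le2(1+2e')\,ab. \tag{9}$$

*Proof.* Orthogonality follows from the definition of $V$. It implies $\|V\|_F\le\|G^{1/2}VX\|_2\le a$. The bound on $D$ follows from $G,\Sigma'\succeq I$.

Apply (3) with $\mathsf A=\operatorname{diag}(\theta Z',\theta Z)$ and $\mathsf B=\begin{bmatrix}W\\W\end{bmatrix}$, and put $\mathsf C=G^{1/2}[D,-V]$. Then $F=\mathsf C\mathsf R\mathsf B$. By orthogonality,
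$$\mathsf Y\mathsf C^\top=\int\begin{bmatrix}X'\\X\end{bmatrix}F^*=\begin{bmatrix}\Gamma\\0\end{bmatrix},\qquad \Gamma=\int(X'-X)F^*=-\int\Phi'BDXF^*,$$
where the last equality is (5). Multiply (3) by $\mathsf C$ on the left and $\mathsf C^\top$ on the right, and discard the term $-\mathsf C\mathsf Y\mathsf C^\top\preceq0$. This gives
$$\|F(z)\|^2\le2\|G^{1/2}D\Phi'(z)\Gamma\|.$$
The resolvents $\Phi'(z)$ and $\Phi'(\zeta)$ commute. Integrating over $\zeta$, we therefore have
$$G^{1/2}D\Phi'(z)\Gamma=-\int\big[G^{1/2}D\Phi'(\zeta)\big]\big[\Phi'(z)BG'^{-1/2}\big]\big[G'^{1/2}DX(\zeta)\big]F(\zeta)^*.$$
The first and third brackets have $\|\cdot\|_2$ norm at most $a$ and $b$. The second has operator norm at most $1+2e'$, by Lemma 1(c). Hence $\|F\|_\infty^2\le2(1+2e')ab\|F\|_\infty$. ∎

The point of (9) is that it bounds a peak gain by two $\|\cdot\|_2$ norms, with no factor depending on the cost or the stability margin.

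**Proposition 1 (Two-point inequality).** Let $K,K'\in\mathcal B$ satisfy $e(K,\theta)\le1/8$ and $e(K',\theta)\le1/8$ for all $\theta\in\Theta$. Fix $\theta_0\in\Theta$, and let $V,F,a,b$ be given by Lemma 6 on the plant $\theta_0$. Then, for every $\theta\in\Theta$,
$$J(K',\theta)\ge J(K,\theta)+\langle\nabla J(K,\theta),V\rangle+\frac{a^2}2-\frac{ab}{32}. \tag{10}$$

*Proof.* Put $a_\theta=\|G^{1/2}DX'\|_2$. By (4), $DX'=DX_0'+D\Phi_0'\Delta Z'X'$. With (6), this gives $\|G_0^{1/2}DX'\|_2\le(1+2\kappa)a$. Using Lemma 4, and then exchanging the two plants, we get
$$1.04^{-2}a\le a_\theta\le1.04^2a. \tag{11}$$

By (1), $J(K',\theta)-J(K,\theta)=2\langle EX',DX'\rangle+a_\theta^2$. Split the inner product as
$$\langle EX',DX'\rangle=\underbrace{\langle EX,VX\rangle}_{I_1}+\underbrace{\langle E(X'-X),DX'\rangle}_{I_2}+\underbrace{\langle EX,DX'-VX\rangle}_{I_3}.$$
Here $2I_1=\langle\nabla J(K,\theta),V\rangle$. By (5) and Lemma 1(c),
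$$\|X'-X\|_2\le\|\Psi DX'\|_2\le\tfrac54a_\theta,\qquad\text{so}\qquad |I_2|\le\tfrac5{32}a_\theta^2.$$

To bound $I_3$, put $\Xi=D\Phi_0'-V\Phi_0$ and $Y=\Delta ZX$. Then $G_0^{1/2}\Xi W=F$ and $\|Y\|_2\le r\sqrt\Lambda$. Equations (4) and (5) give
$$X=X_0+\Phi_0Y,\qquad DX'-VX=\Xi W+\Xi Y-D\Phi_0'\Delta\Psi DX'.$$
Since $\int FX_0^*=0$ and $E$ is constant, $\langle EX_0,\Xi W\rangle=0$. Therefore
$$I_3=\langle E\Phi_0Y,\Xi W\rangle+\langle EX,\Xi Y\rangle-\langle EX,D\Phi_0'\Delta\Psi DX'\rangle.$$

Lemma 4 gives $\|G_0^{-1/2}E\|\le1.04/8=0.13$. Lemma 6 gives $\|G_0^{1/2}\Xi\|_\infty\le\|F\|_\infty\le2.5ab$. In each of the three traces, we bound two factors in Frobenius norm and the others in operator norm:
$$\begin{aligned}
|\langle E\Phi_0Y,\Xi W\rangle|&\le0.13\,\|F\|_\infty\|\Phi_0\|_2\|Y\|_2\le0.13\,\kappa\cdot2.5ab,\\
|\langle EX,\Xi Y\rangle|&\le0.13\,\|F\|_\infty\|X\|_2\|Y\|_2\le0.13\,\kappa\cdot2.5ab,\\
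|\langle EX,D\Phi_0'\Delta\Psi DX'\rangle|&\le0.13\,\|X\|_\infty\,r\,\|G_0^{1/2}D\Phi_0'\|_2\|\Psi DX'\|_2\le0.13\cdot2\kappa\cdot\tfrac54aa_\theta.
\end{aligned}$$
With $\kappa\le1/50$ and (11), these give $2|I_3|\le0.026ab+0.015a^2$. Also $a_\theta^2-2|I_2|\ge\frac{11}{16}1.04^{-4}a^2\ge0.58a^2$. Combining the estimates proves (10). ∎

**Theorem 1 (Gradient dominance).** Let $rc\le1/60$ and $S_c\ne\emptyset$. The global minimizer $K^\star$ is unique, it is the only stationary point in $S_c$, and
$$\|\nabla J_{DR}(K)\|_F^2\ge\min\Big\{J_{DR}(K)-J^\star,\ \frac1{100}\Big\}\qquad\text{for all }K\in S_c. \tag{12}$$

*Proof.* Let $\gamma=\|\nabla J_{DR}(K)\|_F$. We may assume $\gamma\le1/10$. Since $\nabla J_{DR}(K^\star)=0$, Lemma 5 applies to both $K$ and $K'=K^\star$.

Average (10) over $\theta$, using that $V$ does not depend on $\theta$. Then repeat with the two gains exchanged, which exchanges $a$ and $b$. We obtain
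$$-f(K)\ge-\gamma a+\frac{a^2}2-\frac{ab}{32},\qquad f(K)\ge\frac{b^2}2-\frac{ab}{32}.$$
Let $s^2=a^2+b^2$. Adding the inequalities gives $\frac{15}{32}s^2\le\gamma s$, so $s\le\frac{32}{15}\gamma$. The first inequality now yields
$$f(K)\le\frac{\gamma^2}2+\frac{s^2}{64}\le\gamma^2.$$
If $\gamma=0$, then $\|K-K^\star\|_F\le a=0$. ∎

Theorem 1 holds for empirical distributions too, so it also applies to the sample-average objective of [3].

**Corollary 1 (Linear convergence of gradient descent).** Let $K_0\in S_c$, $\eta\le1/(4L)$ and $\varepsilon\in(0,1)$. Exact gradient descent stays in $S_c$, and $f(K_N)\le\varepsilon$ whenever
$$N\ge1+\tfrac2\eta\big(100f(K_0)+\log(1/\varepsilon)\big).$$

*Proof.* By (8) and (12), each step lowers $f$ by at least $\frac\eta2\min\{f,1/100\}$. After $\lceil200f(K_0)/\eta\rceil$ steps we have $f\le1/100$. Each later step contracts $f$ by the factor $1-\eta/2$. ∎

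## IV. Convergence Analysis of SGD for DR-LQR

### A. Setup

Write $f_t=f(K_t)$. Let $\bar J$ and $\bar f>0$ be any bounds satisfying
$$J_{DR}(K_0)\le\bar J\le\frac1{120r},\qquad f_0\le\bar f\le\bar J. \tag{13}$$
The choice $\bar f=\bar J$ is always allowed. Take $c=2\bar J$ in Section III, let $L$ and $\sigma$ be as in (7), and put
$$\mu=\frac1{\max\{1,200\bar f\}},\qquad \ell=\frac{5L}\mu,\qquad v=\frac{\sigma^2}M.$$
The region $\mathcal D=\{K\in\mathcal K_\Theta:f(K)\le f_0+\bar f\}$ is contained in $S_c$. Since $f\le2\bar f$ on $\mathcal D$, Theorem 1 gives
$$\|\nabla J_{DR}(K)\|_F^2\ge\mu f(K)\qquad(K\in\mathcal D). \tag{14}$$

### B. One-Step Decomposition

Fix $K\in\mathcal D$ and $\eta\le1/(4L)$. Put $\nabla=\nabla J_{DR}(K)$, $\zeta=g(K)-\nabla$ and $K^+=K-\eta g(K)$. By Lemma 3, $K^+$ is feasible for every minibatch. Using (8) and $\|\nabla+\zeta\|_F^2\le2\|\nabla\|_F^2+2\|\zeta\|_F^2$, we get
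$$f(K^+)\le f(K)-\tfrac{3\eta}4\|\nabla\|_F^2-\eta\langle\nabla,\zeta\rangle+L\eta^2\|\zeta\|_F^2. \tag{15}$$
The term linear in $\zeta$ has mean zero. Keeping this term, instead of bounding the cost error by a multiple of $\|\zeta\|_F$, is what saves a factor $1/\varepsilon$ in the batch size.

### C. Concentration

We use the following inequality of Pinelis [19, Theorem 3.5]. If $\zeta$ is the average of $M$ independent mean-zero vectors in a Hilbert space, each of norm at most $\sigma$, then $\Pr\{\|\zeta\|\ge x\}\le2\exp(-Mx^2/(2\sigma^2))$.

**Lemma 7 (One-step exponential moment).** With $\lambda=1/(4v\eta)$,
$$\mathbb E\exp\big(\lambda f(K^+)\big)\le\exp\big(\lambda(1-\mu\eta/2)f(K)+5L\eta/4\big).$$

*Proof.* By Lemma 3, $\zeta$ is an average of the kind just described. Hoeffding's lemma gives
$$\mathbb E\exp(-2\lambda\eta\langle\nabla,\zeta\rangle)\le\exp(\lambda\eta\|\nabla\|_F^2/2).$$
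Pinelis's inequality gives $\mathbb E\exp(\|\zeta\|_F^2/(4v))\le1+\int_1^\infty2y^{-2}dy=3$. Since $2L\eta\le1$, Jensen's inequality then gives
$$\mathbb E\exp(2\lambda L\eta^2\|\zeta\|_F^2)\le3^{2L\eta}.$$
Exponentiate (15), apply Cauchy–Schwarz to the two random factors, and use (14) and $\log3\le5/4$. ∎

**Proposition 2 (Stopped tail bound).** Let $\eta_0\le1/(4L)$ and $0\le\eta_t^{-1}-\eta_{t-1}^{-1}\le\mu/4$ for $t\ge1$. Let $\tau$ be the first $t$ with $K_t\notin\mathcal D$, and put $\rho_t=\prod_{i=1}^t(1-\mu\eta_i/2)$. For all $t\ge1$ and $x\ge0$,
$$\Pr\{\tau\ge t,\ f_t>\rho_tf_0+4v\eta_t(\ell+x)\}\le\exp(-x), \tag{16}$$
$$\Pr\{\tau=t\}\le\exp\Big(\ell-\frac{\bar f}{4v\eta_t}\Big). \tag{17}$$

*Proof.* Put $\lambda_t=1/(4v\eta_t)$ and $m_t=\log\mathbb E[\exp(\lambda_tf_t)\mathbf 1_{\tau\ge t}]$. The step condition gives $\lambda_{t-1}/\lambda_t\ge1-\mu\eta_t/4$. Hence
$$q_t:=(1-\mu\eta_t/2)\frac{\lambda_t}{\lambda_{t-1}}\in\big(0,\ 1-\mu\eta_t/4\big].$$
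On $\{\tau\ge t\}$ we have $K_{t-1}\in\mathcal D$. Apply Lemma 7 conditionally on the past, use $\mathbf 1_{\tau\ge t}\le\mathbf 1_{\tau\ge t-1}$, and apply Jensen's inequality to the power $q_t$. This gives
$$m_t\le q_tm_{t-1}+5L\eta_t/4.$$
Starting from $m_0=\lambda_0f_0$, induction yields $m_t\le\lambda_t\rho_tf_0+\ell$. Both claims follow from Markov's inequality, since $f_t>f_0+\bar f$ on $\{\tau=t\}$. ∎

### D. Convergence of Stochastic Gradient Descent

**Theorem 2 (High-probability convergence of SGD).** Assume (13) and let $\delta\in(0,1)$.

**(a) Any batch size.** Let $M\ge1$ and $\eta_t=1/(\omega+\mu t/4)$, where
$$\omega\ge\max\Big\{4L,\ \frac{4v}{\bar f}\Big(\ell+\log\frac{32v}{\mu\bar f\delta}\Big)\Big\}.$$
With probability at least $1-\delta/2$, every iterate of Algorithm 1 stabilizes every plant in $\Theta$ and $K_t\to K^\star$. For each $N\ge1$, with probability at least $1-\delta$, this event holds and
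$$J_{DR}(K_N)-J^\star\le\frac{16\,\omega^2f_0}{\mu^2N^2}+\frac{16\,\sigma^2\big(\ell+\log(2/\delta)\big)}{\mu MN}. \tag{18}$$

**(b) Constant steps.** Let $0<\varepsilon\le\bar f$, and choose
$$\eta_t=\frac1{4L},\qquad N=\Big\lceil\frac{8L}\mu\log\frac{2\bar f}\varepsilon\Big\rceil,\qquad M\ge\frac{2\sigma^2}{L\varepsilon}\Big(\ell+\log\frac{2N}\delta\Big).$$
With probability at least $1-\delta$, the gains $K_0,\dots,K_N$ stabilize every plant in $\Theta$ and $J_{DR}(K_N)-J^\star\le\varepsilon$.

*Proof.* (a) Take $\eta_0=1/\omega$. Summing the geometric series in (17) gives
$$\Pr\{\tau<\infty\}\le\frac{16v}{\mu\bar f}\exp\Big(\ell-\frac{\bar f\omega}{4v}\Big)\le\frac\delta2.$$
For these steps, $1-\mu\eta_t/4=\eta_t/\eta_{t-1}$, so $\rho_N\le(\omega\eta_N)^2$. Also $\eta_N\le4/(\mu N)$. Inequality (16) with $x=\log(2/\delta)$ now proves (18).

With $x=2\log t$, (16) and the Borel–Cantelli lemma show that $f_t=O(\log t/t)$ almost surely on $\{\tau=\infty\}$. Compactness of $S_c$ and uniqueness of $K^\star$ give $K_t\to K^\star$.

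(b) Take $\eta_0=1/(4L)$ and $x=\log(2N/\delta)$. The choices of $N$ and $M$ give $\rho_Nf_0\le\varepsilon/2$ and $4v\eta_t(\ell+x)\le\varepsilon/2\le\bar f$. By (17), $\Pr\{\tau\le N\}\le\delta/2$. By (16), $\Pr\{\tau\ge N,\ f_N>\varepsilon\}\le\delta/2$. ∎

With $M=1$, part (a) reaches accuracy $\varepsilon$ after
$$O\Big(\frac{\sigma^2(\ell+\log(2/\delta))}{\mu\varepsilon}+\frac\omega\mu\sqrt{\frac{f_0}\varepsilon}\Big)$$
samples, where $\sigma$ is proportional to $r$. Part (b) keeps the $O(\log(1/\varepsilon))$ iteration count of [1], with batches of size $\tilde O(1/\varepsilon)$.

**Initialization.** Suppose some $\theta_0\in\Theta$ satisfies
$$r\le\frac1{125\,J_{\rm LQR}(\theta_0)}. \tag{19}$$
By Lemma 2, its LQR gain satisfies (13) with $\bar J=1.033\,J_{\rm LQR}(\theta_0)$. One Riccati equation thus replaces the discount annealing used in [1], [3].

**Comparison with [1].** Under (2), Lemma 2 gives $J^\star\le1.001\,J_{\rm LQR}(\theta)$. Every $K_0\in\mathcal S$ therefore satisfies $rJ_{DR}(K_0)<1/6000$. Its gradient norm is at most $2^{-8}$, so (12) gives $f_0\le2^{-16}$. Theorem 2 thus covers every case treated in [1], and in those cases one may take $\bar f=1/200$ and $\mu=1$.

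## V. Lower Bounds

We now show that the orders obtained above cannot be improved. The proofs are in Appendices C and D.

**Theorem 3 (Spurious minima at cost of order $1/r$).** For every sufficiently small $r>0$, there is an instance with $n_x=n_u=2$, $\mathcal Q=I$ and $\Sigma_w=I$, in which $\Theta$ is a segment of diameter $r$ carrying a density, and $J_{DR}$ has a local minimizer $K^\circ\in\mathcal K_\Theta$ with
$$1.5\,J^\star\le J_{DR}(K^\circ)\le\frac{520}r.$$
Moreover, for every $\delta>0$ there is $\bar\eta>0$ with the following property. Started at $K^\circ$, with any $M$ and any deterministic steps satisfying $\sum_t\eta_t^2\le\bar\eta^2$, Algorithm 1 has $J_{DR}(K_t)\ge1.5J^\star$ for all $t$ with probability at least $1-\delta$.

The steps in Theorem 2(a) satisfy $\sum_t\eta_t^2\le4/(\mu\omega)$, and $\omega$ may be arbitrarily large. Hence Theorems 1 and 2(a) both become false if their constants $1/60$ and $1/120$ are replaced by $520$. The obstruction persists inside the smaller set $\mathcal S$.

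**Corollary 2 (Optimal exponent).** Replace the exponent $6$ in (2) by any number below $1$, and $50000$ by any positive constant. Then some instance satisfies the resulting condition and has a nonoptimal local minimizer in $\mathcal S$.

The last result concerns methods that, like Algorithm 1, access $p_\Theta$ only through independent samples.

**Theorem 4 (Sample complexity).** Let $n_x=n_u=1$, $\mathcal Q=I$, $\Sigma_w=1$, $B=1$ and $A\in[-r/2,r/2]$, with $r\le1/125$. Let $0<\varepsilon\le r^2/400$ and $0<\delta\le1/8$. Suppose a procedure uses $n$ independent samples and, for every density of $A$, returns an $\varepsilon$-suboptimal gain with probability at least $1-\delta$. Then
$$n\ge\frac{r^2}{300\,\varepsilon}\log\frac1{4\delta}.$$

On this class, take $K_0=0$, $\bar J=1.001$ and $\bar f=1/200$. Then $f_0\le r^2$, $\mu=1$, $L=O(1)$ and $\sigma=O(r)$, and we may take $\omega=O(\log(1/\delta))$. By (18), single-sample SGD needs $O(r^2\varepsilon^{-1}\log(1/\delta))$ samples. This matches Theorem 4 up to an absolute constant.

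## VI. Conclusions and Future Work

The product of the cost and the diameter of the plant set controls the worst-case landscape of DR-LQR. Below an absolute constant, the cost is gradient dominated and single-sample SGD converges to the global optimum. Above a larger absolute constant, SGD can be trapped at a suboptimal gain.

Several questions remain. We have not optimized the constants $1/60$ and $520$. Theorem 4 does not show that the polynomial dependence of (18) on $\bar J$ is optimal. Our proof also uses nondegenerate noise and cost weights, so it does not cover the controllers with memory studied in [4].

## Appendix

### A. Closed-Loop Bounds: Proof of Lemma 1

Apply (3) to the Lyapunov equation of $\Sigma$, and, at $\bar z$, to that of $P$:
$$XX^*=z\Phi\Sigma+\bar z\Sigma\Phi^*-\Sigma,\qquad T^*T=\bar z\Phi^*P+zP\Phi-P. \tag{20}$$

The second identity gives $|Ty|^2\le2|\Phi y||Py|\le2|Ty||Py|$. Hence $\|TW\|_\infty\le2\|PW\|\le2\|WPW\|\le2J$, which is (a).

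The first identity gives $|X^*y|^2\le2|\Phi^*y||\Sigma y|\le2|X^*y||\Sigma y|$, which is (b).

Let $H=\mathcal Q+\theta^\top P\theta$. Then $Z^\top HZ=P$, $\iota^\top H\iota=G$ and $\iota^\top HZ=-E$. Expand $\Psi^*H\Psi$ once using $\theta\Psi=z\Phi B$, and once using $\Psi=Z\Phi B+\iota$. The term $B^\top\Phi^*P\Phi B$ cancels, leaving the return-difference identity
$$U^*U=G-E\Phi B-(E\Phi B)^*. \tag{21}$$
If $|G^{1/2}y|=1$, then (21) gives $|Uy|^2\le1+2e|Uy|$. This proves (c).

Finally, $\int\Phi=0$, $\int z\Phi=I$ and $\int z^2\Phi=\theta Z$. Integrating (21) gives $G=\int U^*U$. By (20), $\int zT^*T=P\theta Z$. Therefore
$$\int zU^*T=\iota^\top\mathcal QZ+B^\top P\theta Z=-E.\qquad∎$$

### B. Smoothness and Noise Bounds: Proof of Lemma 3

On $\mathcal B$, (6) gives $\|\Phi B\|_\infty\le\|U\|_\infty\le\beta$. By (5), the function $ZX$ at the gain $K+sV$ equals
$$ZX-s\Psi VX+s^2\Psi V\Phi BVX+O(s^3).$$
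Consequently,
$$\langle\nabla J,V\rangle=-2\langle TW,UVX\rangle,\qquad \nabla^2J[V,V]=2\|UVX\|_2^2+4\langle TW,UV\Phi BVX\rangle.$$
By (6), $\|\nabla J\|_F\le2\beta\Lambda$ and $|\nabla^2J[V,V]|\le6\beta^2\Lambda\|V\|_F^2\le L\|V\|_F^2$.

By (4) and (6),
$$\|TW-T_0W\|_2\le2\kappa\sqrt\Lambda,\qquad \|X-X_0\|_2\le2\kappa\sqrt\Lambda,\qquad \|U-U_0\|_\infty\le2\kappa\beta.$$
Changing the three factors in the gradient formula one at a time gives
$$\|\nabla J(K,\theta)-\nabla J(K,\theta_0)\|_F\le12\kappa\beta\Lambda=\sigma.$$
Averaging over $\theta_0$ gives the noise bound.

Now let $K\in S_c$ and $\|V\|_F\le1/(20\beta)$. As long as the segment from $K$ to $K+V$ remains in the closed set $\mathcal B$, Lemma 2 and the gradient bound show that every cost along it is at most
$$1.075c+\Lambda/10=1.195c<\Lambda.$$
By continuity, the segment never leaves $\mathcal B$. Taylor's theorem then gives (8). ∎

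### C. Spurious Minima: Proofs of Theorem 3 and Corollary 2

Let $\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $\Upsilon=\operatorname{diag}(1/200,\,1)$. For small $h>0$, take
$$A(s)=I-h\Upsilon+3hs\,\Omega,\qquad B(s)=hsI,$$
where $s\in[-1,1]$ has density $3s^2/2$. The diameter is $r=2\sqrt{10}\,h$. Write $K=k\Omega+K_{\rm sym}$ with $K_{\rm sym}$ symmetric. The closed loop is
$$C(s)=I-h\Upsilon-hs\big((k-3)\Omega+K_{\rm sym}\big),$$
and $J=\operatorname{tr}((I+K^\top K)\Sigma)$.

*Step 1: two inexpensive gains.* For $K=0$ and $K=6\Omega$ we have $C=I+hA_c$, with $A_c=-\Upsilon\pm3s\Omega$. The symmetric part of $A_c$ is negative definite, so both gains are feasible for small $h$. The matrix $Y=h\Sigma$ solves
$$A_cY+YA_c^\top+hA_cYA_c^\top+I=0.$$
As $h\to0$, it converges uniformly in $s$ to the solution $Y^c$ at $h=0$. Solving that equation gives
$$Y^c_{11}=\frac{1/2+9s^2/(1+1/200)}{1/200+9s^2}\le1+\frac1{18s^2},\qquad Y^c_{22}=1-\frac{Y^c_{11}}{200}\le1.$$
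Since $\mathbb E[s^{-2}]=3$, we get $\mathbb E\operatorname{tr}Y^c\le13/6$. For small $h$, therefore,
$$J_{DR}(0)\le2.2/h,\qquad J_{DR}(6\Omega)\le37\cdot2.2/h<82/h.$$

*Step 2: a barrier at $k=3$.* For a feasible gain with $k=3$, the matrix $C$ is symmetric and $\Sigma=(I-C^2)^{-1}$. The function $x\mapsto(1-x^2)^{-1}$ is convex on $(-1,1)$. Apply Jensen's inequality to the spectral decomposition of $C$, and then to $s$:
$$J_{DR}(K)\ge\mathbb E\,\Sigma_{11}\ge\mathbb E\frac1{1-C_{11}^2}\ge\frac1{1-(1-h/200)^2}\ge\frac{100}h.$$

*Step 3: all gains with $k\ge3$ are suboptimal.* Let $K$ be feasible with $k\ge3$, and put $x=\|K_{\rm sym}\|$. Let $\nu$ be the least eigenvalue of $\Sigma$, with unit eigenvector $y$. The Lyapunov equation gives $\nu\ge\nu(y^\top Cy)^2+1$. Also,
$$1-(y^\top Cy)^2\le2(1-y^\top Cy)\le2h(1+x).$$
Hence $\nu\ge1/(2h(1+x))$. For every $s$,
$$J\ge\nu(2+\|K\|_F^2)\ge\frac{20+x^2}{2h(1+x)}\ge\frac{3.5}h,$$
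because $x^2-7x+13>0$. By Step 1, $J_{DR}(K)\ge1.5J^\star$.

*Step 4: a local minimizer exists.* Let
$$\mathcal C=\{K\in\mathcal K_\Theta:\ k\ge3,\ J_{DR}(K)\le90/h\}.$$
This set is bounded and contains $6\Omega$. Suppose gains $K_j\in\mathcal C$ converge to an infeasible gain. The limiting closed loop $C(s_0)$ then has an eigenvalue $z_0$ on the unit circle for some $s_0$. We have $s_0\ne0$, since $C(0)=I-h\Upsilon$ is stable.

The least singular value of $z_0I-C(s)$ is at most a constant times $|s-s_0|$. By Lemma 1(a), $\liminf_jJ(K_j,\theta(s))$ is at least a positive constant divided by $|s-s_0|$. The density is positive at $s_0$, so Fatou's lemma gives $J_{DR}(K_j)\to\infty$, a contradiction.

Thus $\mathcal C$ is compact. Let $K^\circ$ minimize $J_{DR}$ over it. By Steps 1 and 2, $K^\circ$ lies in the open set $\mathcal O=\{K\in\mathcal K_\Theta:k>3\}$ and minimizes $J_{DR}$ over $\mathcal O$. Its cost is at most $82/h<520/r$, and Step 3 gives the lower bound.

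*Step 5: SGD is trapped.* By Step 2, $\mathcal C\subset\mathcal O$. Choose a compact neighborhood of $\mathcal C$ inside $\mathcal O$. On it, the sample gradients and the Hessian of $J_{DR}$ are bounded. For small $\bar\eta$, every step from $\mathcal C$ stays in this neighborhood, and
$$\mathbb E[J_{DR}(K_t)\mid K_{t-1}]\le J_{DR}(K_{t-1})+c_1\eta_t^2\qquad\text{when }K_{t-1}\in\mathcal C,$$
for a constant $c_1$ independent of $M$. Stopped on leaving $\mathcal C$, the process
$$J_{DR}(K_t)-J_{DR}(K^\circ)+c_1\sum_{i>t}\eta_i^2$$
is a nonnegative supermartingale. It starts at most at $c_1\bar\eta^2$ and is at least $8/h$ on exit. By the maximal inequality, the exit probability is at most $c_1h\bar\eta^2/8$. This is at most $\delta$ for small $\bar\eta$, which proves Theorem 3. ∎

*Proof of Corollary 2.* Append an uncontrolled state $x_{3,t+1}=(1-h/40)x_{3,t}+w_{3,t}$, keeping $\mathcal Q=I$ and $\Sigma_w=I$. Its variance $c_3$ lies in $[20/h,21/h]$.

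The independent noise sources contribute additively to the cost. The cost of a gain $[K,k_3]$ is therefore at least $J_{DR}(K)+c_3$, with equality when $k_3=0$. Hence $[K^\circ,0]$ is a nonoptimal local minimizer. Its gradient vanishes and its cost is at most $(82+20)/20<8$ times the optimum, so it lies in $\mathcal S$.

The zero gain shows that $\sup_\theta J_{\rm LQR}(\theta)=O(1/h)$, while $r=O(h)$ and $\bar\theta\le2$. Any version of (2) with exponent below $1$ thus holds for small $h$. ∎

### D. Sample Complexity: Proof of Theorem 4

Here
$$J(K,A)=\frac{1+K^2}{1-(A-K)^2}.$$
This is convex in $K$ on the stabilizing interval, being a squared norm of an affine function divided by a positive concave function. Direct differentiation gives $\partial_KJ(0,A)=-2A/(1-A^2)^2$, and $\partial_K^2J\le5$ when $|A|,|K|\le1/100$.

Put $\alpha=10\sqrt\varepsilon/r\le1/2$, and consider the densities $p_\pm(A)=(1\pm2\alpha A/r)/r$. Let $J_\pm$ be the corresponding randomized costs. Then $J_+'(0)\le-\alpha r/3$, so
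$$J_+(\alpha r/15)\le J_+(0)-\frac{\alpha^2r^2}{90}<J_+(0)-\varepsilon.$$
By convexity, no gain $K\le0$ is $\varepsilon$-suboptimal under $p_+$. By symmetry, no gain $K\ge0$ is $\varepsilon$-suboptimal under $p_-$. The sign of the output is therefore a test between the two densities, with both error probabilities at most $\delta$.

The Bretagnolle–Huber inequality [20, Lemma 2.6] states that the two error probabilities of any test based on $n$ samples sum to at least $\frac12\exp(-n\,\mathrm{KL}(p_+\|p_-))$. Here
$$\mathrm{KL}(p_+\|p_-)\le\int_{-r/2}^{r/2}\frac{(p_+-p_-)^2}{p_-}\,dA\le\frac{8\alpha^2}3\le\frac{300\,\varepsilon}{r^2}.$$
Thus $4\delta\ge\exp(-300n\varepsilon/r^2)$, which is the claimed bound. ∎
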